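# Vector Precoding for Large Rayleigh MIMO Broadcast Channels: Within 0.1 dB of Dirty Paper Coding in Quadratic Time at Unit Load and High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbol-by-symbol vector precoding is studied for the Gaussian multiple-input multiple-output (MIMO) broadcast channel in the large system limit. The channel has i.i.d. Rayleigh coefficients known to the transmitter, and the $K$ users have one antenna each. At high signal-to-noise ratio (SNR), Tomlinson–Harashima precoding loses 1.53 dB against dirty paper coding. We prove that at unit load all but 0.1 dB of this loss can be recovered with $O(K^2)$ operations per channel use and no precoding across time. The implied constant depends on the SNR but not on $K$.

The scheme relaxes each Gaussian data symbol to its three rotations by multiples of $120^\circ$, and chooses among them by an incremental iteration. For any centered finite relaxation and any load up to one, the energy penalty of this iteration is an explicit functional of a scalar minimum mean-squared error curve. For the three-point relaxation, as the load tends to one, it is within 0.08 dB of the penalty of exhaustive search over all $3^K$ candidates. No replica assumption is used.

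## 1 Introduction

Dirty paper coding (DPC) [2] achieves the capacity region of the Gaussian MIMO broadcast channel [3]. Its standard low-complexity substitute is Tomlinson–Harashima precoding (THP), which handles each channel use separately. At high SNR, THP pays a shaping loss of $\log(\pi e/6)$ nats per user, or 1.53 dB, even with optimized moduli [4], [5, Prop. 2]. The established remedy is to precode long blocks of channel uses with a vector quantizer [6], [7].

Vector perturbation [8] searches jointly over the users instead, within one channel use. Müller, Guo and Moustakas [9] generalized it to *alphabet relaxation*, in which a data symbol may be represented by any point of a prescribed set. Selective mapping [10] is a related idea. Zaidel, Müller, Moustakas and de Miguel [1] analyzed alphabet relaxation by the replica method. At unit load, their predicted energy penalty for a lattice relaxation is only 0.005 dB above the sphere bound of [11]. This suggests that many users can supply the shaping gain that is otherwise obtained from many channel uses.

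The obstacle is complexity. A lattice relaxation leads to a closest vector problem. Approximate searches are available [12]–[14], but we know of no proof that any of them removes the shaping loss in polynomial time. Convex relaxations are tractable, but the one examined in [1] stays several dB from DPC. That paper closes by calling for efficiently implementable schemes, and by pointing to the difficulty of finding the relaxation with the best spectral efficiency.

Here both questions are settled to within 0.1 dB at unit load and high SNR. The relaxation we use is neither a lattice nor convex:
$$\mathscr B_u=\{u,\ \omega u,\ \omega^2u\},\qquad \omega=e^{2\pi \mathrm i/3}.$$
For an i.i.d. Rayleigh channel with $K=N\to\infty$, we give a precoder of complexity $O(K^2)$ per channel use whose spectral efficiency is at least
$$C^{\mathsf{dpc}}(\mathsf{snr})-0.0223-\frac{2}{\sqrt{\mathsf{snr}}}\quad\text{nats per antenna}$$
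(Theorem 7.1). The constant $0.0223$ corresponds to less than 0.1 dB. Since DPC is optimal, no scheme of any complexity or delay can gain more than this at high SNR.

The iteration belongs to the incremental algorithms introduced for spin glasses by Subag [15] and Montanari [16], and adapted to perceptrons by El Alaoui and Sellke [17]. The closest works are those of Montanari and Zhou [18] and of Huang, Sellke and Sun [19]. They describe by stochastic control which laws such algorithms can impose on a projection of a real Gaussian matrix. Proposition 4.1 is a complex, data-dependent version of their achievability mechanism, proved here directly by Gaussian conditioning in the manner of [20]. Our control is the posterior mean process familiar from filtering and stochastic localization [21]. The contributions of this paper are the resulting formula for the energy penalty, its link to the DPC limit, the three-point relaxation, and the estimate that proves its near-optimality.

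Section 2 fixes the model and Section 3 describes the precoder. Section 4 characterizes its output, and Section 5 treats zero-forcing and achievable rates. The three-point relaxation is analyzed in Section 6 and compared with DPC in Section 7. Section 8 concludes. The longer proofs are in the appendices.

## 2 System Model

A transmitter with $N$ antennas serves $K$ single-antenna users through
$$\mathbf r=\mathbf H\mathbf t+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),\qquad \|\mathbf t\|^2\le KP .$$
The entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/N)$ and known to the transmitter. We put $\mathsf{snr}=P/\sigma^2$ and let $K,N\to\infty$ with $K/N\to\alpha\in(0,1]$. Logarithms are natural.

The users' messages are encoded independently. In each channel use the code symbols $u_1,\dots,u_K$ are i.i.d. copies of a complex random variable $U$, independent of $\mathbf H$. A *symbol-by-symbol precoder* is a map $(\mathbf H,\mathbf u)\mapsto\mathbf t$. For fixed $\mathbf H$, user $k$ then sees a memoryless channel from $u_k$ to $r_k$, with mutual information $\mathrm I_{\mathbf H}(u_k;r_k)$. Single-user codes therefore achieve the spectral efficiency
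$$C_K(\mathbf H)=\frac1N\sum_{k=1}^K \mathrm I_{\mathbf H}(u_k;r_k).$$

For $K=N$, the limiting sum capacity per antenna is (see [1, Sec. 5], [23])
$$C^{\mathsf{dpc}}(\mathsf{snr})=2\log(1+\zeta)-\frac{\zeta}{1+\zeta},\qquad \zeta>0,\quad \zeta(1+\zeta)=\mathsf{snr}.$$
This equals $\log\mathsf{snr}-1+\log(1+1/\zeta)+1/(1+\zeta)$. Since $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$,
$$\log\mathsf{snr}-1\le C^{\mathsf{dpc}}(\mathsf{snr})\le\log\mathsf{snr}-1+\frac2{\sqrt{\mathsf{snr}}}.\tag{1}$$

A relaxation consists of disjoint sets $\mathscr B_u\subset\mathbb C$. We also prescribe how often each point is to be used, through a law $P_{X|U}(\cdot|u)$ on $\mathscr B_u$. The pair $(U,X)$ is called a *centered finite relaxation* if the sets have bounded cardinality and
$$E[X|U]=0,\qquad E|X|^2>0,\qquad E\,R(U)^4<\infty,\quad\text{where } R(u)=\max_{x\in\mathscr B_u}|x| .$$
In contrast to [1], $U$ may have a continuous distribution.

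## 3 Outline of the Precoder

Let $W$ be a complex Brownian motion with $E|W_\gamma|^2=\gamma$, independent of $(U,X)$, and let $Y_\gamma=\gamma X+W_\gamma$. This is a scalar Gaussian observation of $X$ at SNR $\gamma$. Define the conditional minimum mean-squared error (MMSE)
$$m(\gamma)=E\big|X-E[X|U,Y_\gamma]\big|^2 .$$
It is positive and decreases to zero. By the I-MMSE relation [24],
$$\int_0^\gamma m=\mathrm I(X;Y_\gamma|U),\qquad \int_0^\infty m=\mathrm H(X|U).\tag{2}$$

Let $\langle\cdot\rangle$ denote the average over $\mathscr B_u$ with weights proportional to $P_{X|U}(x|u)\,e^{2\Re(x^*y)-\gamma|x|^2}$. The posterior mean and its derivative in $y$ are
$$e(u,\gamma,y)=\langle x\rangle,\qquad D(u,\gamma,y)\,z=2\big\langle (x-e)\,\Re\big((x-e)^*z\big)\big\rangle .$$
Here $D$ is a real-linear map of $\mathbb C$, with norm at most $2R(u)^2$.

Appendix A shows that $m'$ is continuous and negative. Let $c(\gamma)$ be the positive solution of
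$$\Big(\frac1\alpha-1\Big)c^2+2mc=-m'.\tag{3}$$

Fix a step size $\delta>0$ and a number of steps $L$. Write $\gamma_j=j\delta$, $c_j=c(\gamma_{j-1})$ and $\mathbf G=\sqrt N\,\mathbf H$. Start from $\mathbf y_0=\mathbf 0$ and $\boldsymbol\phi_0=(1,\dots,1)^T/\sqrt K$. For $j=1,\dots,L$:

1. Let $\mathbf v_j$ be the normalized component of $\mathbf G^\dagger\boldsymbol\phi_{j-1}$ orthogonal to $\mathbf v_1,\dots,\mathbf v_{j-1}$.
2. Let $\mathbf g_j$ be the component of $\mathbf G\mathbf v_j$ orthogonal to $\boldsymbol\phi_0,\dots,\boldsymbol\phi_{j-1}$.
3. Compute, entry by entry,
$$\begin{aligned}\mathbf f_j&=D(\mathbf u,\gamma_{j-1},\mathbf y_{j-1})\,\mathbf g_j-c_j\mathbf g_j,\\ \mathbf y_j&=\mathbf y_{j-1}+\delta\, e(\mathbf u,\gamma_{j-1},\mathbf y_{j-1})+\sqrt\delta\,\mathbf g_j .\end{aligned}\tag{4}$$
4. Let $\boldsymbol\phi_j$ be the normalized component of $\mathbf f_j$ orthogonal to $\boldsymbol\phi_0,\dots,\boldsymbol\phi_{j-1}$.

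If a vector to be normalized is zero, a unit vector with the required orthogonality is chosen by a fixed rule. The output is
$$\mathbf w=\sqrt{N\delta}\,\sum_{j=1}^Lc_j\mathbf v_j,\qquad \mathbf t=\sqrt{KP}\,\frac{\mathbf w}{\|\mathbf w\|}.\tag{5}$$
The *energy penalty* per symbol is $\|\mathbf w\|^2/K$. The numbers $c_j$ do not depend on $K$, $\mathbf H$ or $\mathbf u$. One channel use costs $2L$ matrix-vector products and $O(L^2N)$ further scalar operations.

The idea is as follows. Each vector $\mathbf g_j$ behaves like fresh Gaussian noise, and (4) uses it to simulate the observation $Y_\gamma$ for every user. The posterior mean starts at zero, moves by increments $\sqrt\delta\,D\mathbf g_j$, and ends near a point of $\mathscr B_{u_k}$. The received signal is made to follow this path. The part $\sqrt\delta\,c_j\mathbf g_j$ of each increment arrives at step $j$, and the remainder $\sqrt\delta\,\mathbf f_j$ is supplied by a matched filter at step $j+1$. Equation (3) gives this remainder exactly the size that the matched filter delivers.

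## 4 Limiting Characterization of the Precoder Output

Define
$$\bar{\mathscr E}(\alpha)=\frac1\alpha\int_0^\infty c^2\,d\gamma=\frac1\alpha\int_0^\infty\left(\frac{m'}{m+\sqrt{m^2-(1/\alpha-1)\,m'}}\right)^2d\gamma .$$
At unit load this becomes
$$\bar{\mathscr E}(1)=\frac14\int_0^\infty\Big(\frac{m'}{m}\Big)^2d\gamma .\tag{6}$$
Dropping either term on the left of (3) gives
$$\bar{\mathscr E}(\alpha)\le\min\Big\{\frac{\bar{\mathscr E}(1)}\alpha,\ \frac{E|X|^2}{1-\alpha}\Big\}.\tag{7}$$

**Proposition 4.1.** *Let $(U,X)$ be a centered finite relaxation and let $\alpha\in(0,1]$ satisfy $\bar{\mathscr E}(\alpha)<\infty$. For every $\epsilon>0$ there are $\delta$ and $L$, independent of $K$, with the following property. On an enlarged probability space there is a vector $\mathbf X$ such that the pairs $(u_k,X_k)$ are i.i.d. copies of $(U,X)$ and, with probability tending to one,*
$$\frac1K\|\mathbf H\mathbf w-\mathbf X\|^2\le\epsilon,\qquad \Big|\frac1K\|\mathbf w\|^2-\bar{\mathscr E}(\alpha)\Big|\le\epsilon .\tag{8}$$

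*Proof.* See Appendix A. ∎

## 5 Zero-Forcing Front-End and Achievable Rates

The precoder (5), which we call the *direct version*, leaves a small residual interference. For $\alpha<1$ it can be removed. Let $x_k$ be the point of $\mathscr B_{u_k}$ nearest to $(\mathbf H\mathbf w)_k$, and replace $\mathbf w$ by $\mathbf H^+\mathbf x$, where $\mathbf H^+=\mathbf H^\dagger(\mathbf H\mathbf H^\dagger)^{-1}$. This *zero-forcing (ZF) version* has the transmitter structure of [1], with the iteration in place of the exact minimization. As in linear ZF, $\mathbf H^+$ is computed once per channel realization.

**Proposition 5.1.** *For $\alpha<1$, Proposition 4.1 also holds with $\mathbf H^+\mathbf x$ in place of $\mathbf w$.*

*Proof.* Since $X_k\in\mathscr B_{u_k}$, on the event (8) we have $\|\mathbf x-\mathbf H\mathbf w\|\le\sqrt{\epsilon K}$, and hence $\|\mathbf x-\mathbf X\|\le2\sqrt{\epsilon K}$. Almost surely $\mathbf w$ lies in the range of $\mathbf H^\dagger$, so
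$$\mathbf H^+\mathbf x-\mathbf w=\mathbf H^+(\mathbf x-\mathbf H\mathbf w).$$
The smallest singular value of $\mathbf H$ converges to $1-\sqrt\alpha>0$ [25]. It remains to decrease $\epsilon$. ∎

Let $Z\sim\mathcal{CN}(0,1)$ be independent of $(U,X)$, and put
$$\rho=\frac{\mathsf{snr}}{\bar{\mathscr E}(\alpha)},\qquad C(\alpha,\mathsf{snr})=\alpha\,\mathrm I(U;\sqrt\rho\,X+Z).$$

**Proposition 5.2.** *Under the assumptions of Proposition 4.1, for every $\mathsf{snr}>0$ and $\epsilon>0$ there are $\delta$ and $L$ such that*
$$\Pr\{C_K(\mathbf H)\ge C(\alpha,\mathsf{snr})-\epsilon\}\to1 .$$
*This holds for the direct version and, if $\alpha<1$, for the ZF version.*

*Proof.* See Appendix B. ∎

If $X\sim\mathcal{CN}(0,1)$, the chain rule and (2) give
$$C(\alpha,\mathsf{snr})=\alpha\Big[\log(1+\rho)-\int_0^\rho m\Big]\ \ge\ \alpha\big[\log(1+\rho)-\mathrm H(X|U)\big].\tag{9}$$

## 6 Three-Point Precoding: A Nearly Matched Example

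By (9), a relaxation costs rate through $\mathrm H(X|U)$ and returns energy through (6). The next result identifies the MMSE curve at which the two effects combine to give exactly the DPC limit. It plays the role that curve matching plays in the design of iterative decoders [22].

**Proposition 6.1.** *Let $(U,X)$ be a centered finite relaxation with $X\sim\mathcal{CN}(0,1)$ and $\bar{\mathscr E}(1)<\infty$, and let $h=\mathrm H(X|U)$. Then*
$$\lim_{\mathsf{snr}\to\infty}\big[C^{\mathsf{dpc}}(\mathsf{snr})-C(1,\mathsf{snr})\big]=\log\big(h\,\bar{\mathscr E}(1)\big)+(h-1-\log h).$$
*Both terms are nonnegative. Their sum is zero if and only if $m(\gamma)=(1+\gamma)^{-2}$.*

*Proof.* By (1) and (9), the limit is $\log\bar{\mathscr E}(1)+h-1$. By (2), (6) and the Cauchy–Schwarz inequality,
$$\sqrt{h\,\bar{\mathscr E}(1)}\ge\int_0^\infty\frac{-m'}{2\sqrt m}\,d\gamma=\sqrt{m(0)}=1 .$$
Equality holds exactly when $m^{-1/2}$ is affine, that is, when $m(\gamma)=(1+\gamma/h)^{-2}$. The second term is nonnegative and vanishes only at $h=1$. ∎

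We therefore look for a relaxation with about one nat of ambiguity and an MMSE that decays like $\gamma^{-2}$. Such a slow decay requires sets $\mathscr B_u$ whose points are arbitrarily close together. For bounded sets with a fixed minimum distance, $m$ decays exponentially and (6) diverges.

Let $U$ be $\mathcal{CN}(0,1)$ conditioned on $0\le\arg U<2\pi/3$. Given $U=u$, let $X$ be uniform on
$$\mathscr B_u=\{u,\omega u,\omega^2u\}.$$
This *three-point relaxation* is centered, $X\sim\mathcal{CN}(0,1)$, and $h=\log3=1.0986\ldots$. The symbols of small amplitude supply the closely spaced sets.

To compare its MMSE with the matched curve, write
$$m(\gamma)=\frac{\psi(q)}{(1+\gamma)^2},\qquad q=\frac\gamma{1+\gamma}\in[0,1).$$

**Lemma 6.2.** *For the three-point relaxation, $\psi(0)=1$, and for $0<q<1$,*
$$0\le\psi'(q)\le1,\qquad (1-q)\,\psi'(q)\le\tfrac12 .$$

*Proof.* See Appendix C. ∎

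**Proposition 6.3.** *For the three-point relaxation,*
$$0.9102<\frac1{\log3}\le\bar{\mathscr E}(1)<0.9265 .$$

*Proof.* Since $dq=(1-q)^2d\gamma$, equations (2) and (6) become
$$\int_0^1\psi\,dq=\log3,\qquad \bar{\mathscr E}(1)=\int_0^1\Big(1-\frac z2\Big)^2dq,\qquad z=(1-q)\frac{\psi'}{\psi}.$$
Lemma 6.2 gives $0\le z\le\frac12$, so $(1-z/2)^2\le1-\frac78z$. Integrating by parts,
$$\bar{\mathscr E}(1)\le1-\frac78\int_0^1\log\psi\,dq .$$

Put $p=\psi-1$, $A(q)=\int_0^qp$ and $\eta=A(1)=\log3-1$. From $p(0)=0$ and $0\le p'\le1$ we get $p^2\le2A$. Hence
$$\int_0^1p^2\,dq\le\int_0^1\sqrt{2A}\,A'\,dq=\frac{2\sqrt2}3\,\eta^{3/2}.$$
Since $\log(1+p)\ge p-p^2/2$,
$$\bar{\mathscr E}(1)\le1-\frac78\Big(\eta-\frac{\sqrt2}3\eta^{3/2}\Big)=0.92648\ldots$$
The lower bound follows from Proposition 6.1. ∎

Near unit load the same lower bound applies to the exact minimization considered in [1].

**Proposition 6.4.** *For the three-point relaxation, $\alpha<1$ and $\epsilon>0$, with probability tending to one,*
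$$\frac1K\min_{\mathbf x\in\mathscr B_{u_1}\times\dots\times\mathscr B_{u_K}}\|\mathbf H^+\mathbf x\|^2\ \ge\ \Big[\log3-\frac{1-\alpha}\alpha\log(1-\alpha)\Big]^{-1}-\epsilon .$$

*Proof.* Condition on $\mathbf u$. Every candidate has $\|\mathbf x\|^2=\|\mathbf u\|^2$, and $\|\mathbf u\|^2/K\to1$ in probability. For fixed $\mathbf x$, unitary invariance shows that $\mathbf x^\dagger(\mathbf H\mathbf H^\dagger)^{-1}\mathbf x$ has the law of $N\|\mathbf x\|^2/T$. Here $T$ is the squared distance of one row of $\mathbf G$ from the span of the others, a sum of $N-K+1$ independent unit exponentials.

Markov's inequality gives $\Pr\{T\ge a\}\le e^{-\alpha a}(1-\alpha)^{-(N-K+1)}$. By the union bound, the probability that some candidate has penalty at most $b$ is at most
$$\exp\Big\{N\Big[\alpha\log3-\frac\alpha b-(1-\alpha)\log(1-\alpha)+o(1)\Big]\Big\}.$$
This tends to zero for every $b>0$ below the reciprocal in the statement. ∎

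By (7) and Propositions 6.3 and 6.4, as $\alpha\uparrow1$ the penalty $\bar{\mathscr E}(\alpha)$ exceeds that of exhaustive search by a factor of at most $0.9265\log3$. This is less than 0.08 dB.

## 7 Spectral Efficiency Comparison

**Theorem 7.1.** *Consider the i.i.d. Rayleigh channel of Section 2 with $K=N$, and fix $\mathsf{snr}>0$. There are $\delta$ and $L$, independent of $K$, such that the precoder (5) with the three-point relaxation satisfies, with probability tending to one as $K\to\infty$,*
$$C_K(\mathbf H)\ \ge\ \log\Big(1+\frac{\mathsf{snr}}{0.9265}\Big)-\log3\ \ge\ C^{\mathsf{dpc}}(\mathsf{snr})-0.0223-\frac2{\sqrt{\mathsf{snr}}}.\tag{10}$$
*It uses $O(K^2)$ operations per channel use. The ZF version attains the same bound with the same total power, when it serves a suitable fixed fraction $\alpha<1$ of the users.*

*Proof.* The first inequality follows from Proposition 5.2, equation (9) and Proposition 6.3. The strict inequality $\bar{\mathscr E}(1)<0.9265$ absorbs $\epsilon$. The second follows from (1) and $\log(3\cdot0.9265)-1<0.0223$.

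If $\lfloor\alpha N\rfloor$ users share the total power, each can be given the SNR $\mathsf{snr}/\alpha$. By (7), $\rho\ge\mathsf{snr}/\bar{\mathscr E}(1)$. Hence (9) is at least $\alpha[\log(1+\mathsf{snr}/\bar{\mathscr E}(1))-\log3]$, and it suffices to take $\alpha$ close to one. ∎

The resulting high-SNR power offsets from DPC at unit load are as follows.

| Scheme | Operations per channel use | Offset from DPC |
|---|---|---|
| THP with optimized moduli [5] | $O(K^2)$ | 1.53 dB |
| Three-point relaxation, precoder (5) | $O(K^2)$ | below 0.097 dB |

The scheme thus recovers more than 1.43 dB of the shaping loss. The receivers remain simple. In the limiting single-user channel, the density of the output given $u$ is invariant under rotation by $\omega$. The cube of the received sample is therefore a sufficient statistic, and cubing takes the place of the modulo operation of THP.

## 8 Concluding Remarks

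In a large, fully loaded Rayleigh broadcast channel, almost all of the high-SNR shaping gain is available within one channel use and in quadratic time. What makes this possible is the choice of relaxation: it offers about one nat of ambiguity per user, spread over distances at every small scale.

The results are asymptotic, with $K\to\infty$ taken before $\mathsf{snr}\to\infty$. We have not bounded the number of steps $L$ or the system size needed for a given accuracy, and no near-optimality is claimed at low SNR or at loads far from one. We also do not know whether the remaining offset can be closed in polynomial time. By Proposition 6.1, it would suffice to find a centered finite relaxation with Gaussian $X$ and $m(\gamma)=(1+\gamma)^{-2}$.

## Appendix A: Proof of Proposition 4.1

### A.1 The scalar process

Write $e_\gamma=e(U,\gamma,Y_\gamma)$ and $D_\gamma=D(U,\gamma,Y_\gamma)$. By Bayes' rule, $e_\gamma$ is the conditional mean of $X$ given $U$ and $(Y_s)_{s\le\gamma}$. By the innovations theorem [26],
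$$B_\gamma=Y_\gamma-\int_0^\gamma e_s\,ds$$
is a complex Brownian motion in this filtration, and is in particular independent of $U$.

The process $e_\gamma$ is a martingale with $e_0=0$. The drift in Itô's formula must therefore vanish, and
$$e_\gamma=\int_0^\gamma D_s\,dB_s.\tag{11}$$

Let $Z\sim\mathcal{CN}(0,1)$ be independent of $D_\gamma$. Since $E|e_\gamma|^2=m(0)-m(\gamma)$, the Itô isometry and the definition of $D$ give, respectively,
$$E|D_\gamma Z|^2=-m'(\gamma),\qquad E[Z^*D_\gamma Z]=m(\gamma).$$
The first expectation is continuous in $\gamma$ by dominated convergence, because $\|D_\gamma\|\le2R(U)^2$. It is at least $m^2>0$ by the Cauchy–Schwarz inequality. Thus $c$ is continuous and positive, and (3) is equivalent to
$$E|D_\gamma Z-c(\gamma)Z|^2=\frac{c(\gamma)^2}{\alpha}.\tag{12}$$

### A.2 Discretization

Fix $\Gamma>0$ and let $\delta=\Gamma/L$. Put $Z_j=(B_{\gamma_j}-B_{\gamma_{j-1}})/\sqrt\delta$. Run the recursion (4) with scalar inputs $U,Z_1,\dots,Z_L$. Denote its iterates by $y_j$, and let $\hat D_j=D(U,\gamma_{j-1},y_{j-1})$.

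This recursion is the Euler scheme for $dY=e\,d\gamma+dB$. For each $u$, the functions $e$ and $D$ are bounded and Lipschitz in $(\gamma,y)$. Gronwall's inequality and the uniform continuity of $Y$ on $[0,\Gamma]$ give $\max_j|y_j-Y_{\gamma_j}|\to0$ almost surely as $L\to\infty$. By dominated convergence,
$$E\max_{j\le L}\ \sup_{\gamma\in[\gamma_{j-1},\gamma_j]}\|\hat D_j-D_\gamma\|^2\to0.\tag{13}$$

Let $\kappa_j^2=E|\hat D_jZ_j-c_jZ_j|^2$. By (12) and (13), $\max_j|\kappa_j-c_j/\sqrt\alpha|\to0$. In particular $\kappa_j>0$ for large $L$. Define
$$F_0=1,\qquad F_j=\frac{\hat D_jZ_j-c_jZ_j}{\kappa_j},\qquad S=\sqrt\delta\sum_{j=1}^Lc_j\Big(Z_j+\frac{F_{j-1}}{\sqrt\alpha}\Big).$$
Since $E[F_j|U,Z_1,\dots,Z_{j-1}]=0$ for $j\ge1$, the variables $F_0,\dots,F_L$ are orthonormal. Moreover,
$$S-\sqrt\delta\sum_{j=1}^L\hat D_jZ_j=\sqrt\delta\Big[\frac{c_1}{\sqrt\alpha}F_0+\sum_{j=1}^{L-1}\Big(\frac{c_{j+1}}{\sqrt\alpha}-\kappa_j\Big)F_j-\kappa_LF_L\Big].$$
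The mean square of the right side is at most $O(\delta)+\Gamma\max_j|c_{j+1}/\sqrt\alpha-\kappa_j|^2$, which tends to zero. By (11) and (13), $\sqrt\delta\sum_j\hat D_jZ_j\to e_\Gamma$ in mean square. Hence
$$E|S-X|^2\to m(\Gamma),\qquad \delta\sum_{j=1}^Lc_j^2\to\int_0^\Gamma c^2\,d\gamma .$$
Choose first $\Gamma$ and then $L$ so large that
$$E|S-X|^2<\frac\epsilon2,\qquad\Big|\frac\delta\alpha\sum_{j=1}^Lc_j^2-\bar{\mathscr E}(\alpha)\Big|<\frac\epsilon2.\tag{14}$$
From now on $\delta$ and $L$ are fixed and $K\to\infty$.

### A.3 Gaussian conditioning

Let $V_j=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j)$ and $\Phi_j=\operatorname{span}(\boldsymbol\phi_0,\dots,\boldsymbol\phi_j)$, with $V_0=\Phi_{-1}=\{\mathbf 0\}$. Let $\ell_j$ be the norm of the vector that is normalized to give $\mathbf v_j$. Since $\mathbf G^\dagger\boldsymbol\phi_i\in V_{i+1}$, the number $\boldsymbol\phi_i^\dagger\mathbf G\mathbf v_j$ is zero for $i<j-1$ and equals $\ell_j$ for $i=j-1$. Therefore
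$$\mathbf G\mathbf v_j=\mathbf g_j+\ell_j\boldsymbol\phi_{j-1}.\tag{15}$$

Let $\mathcal G_j$ be the $\sigma$-field generated by $\mathbf u$ and $\mathbf G^\dagger\boldsymbol\phi_0,\mathbf G\mathbf v_1,\dots,\mathbf G^\dagger\boldsymbol\phi_{j-1},\mathbf G\mathbf v_j$. It determines all of $\mathbf G$ except the block from $V_j^\perp$ to $\Phi_{j-1}^\perp$. We claim that, given $\mathcal G_j$, this block is a standard complex Gaussian matrix.

This is clear for $j=0$. Suppose it holds for $j$. The unit vector $\boldsymbol\phi_j\in\Phi_{j-1}^\perp$ is $\mathcal G_j$-measurable. Revealing $\mathbf G^\dagger\boldsymbol\phi_j$ thus reveals one row of the block, of norm $\ell_{j+1}$, and determines $\mathbf v_{j+1}\in V_j^\perp$. Revealing $\mathbf G\mathbf v_{j+1}$ then reveals one column of the remaining block, namely $\mathbf g_{j+1}$. The other entries are still independent standard Gaussians, which proves the claim.

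The same argument gives two further facts. First, $\ell_{j+1}^2$ is a sum of $N-j$ independent unit exponentials, so $\ell_{j+1}/\sqrt K\to1/\sqrt\alpha$ in probability. Second, given $\mathcal G_j$, the vector $\mathbf g_{j+1}$ is standard Gaussian on $\Phi_j^\perp$.

Take new independent variables $\xi_{ij}\sim\mathcal{CN}(0,1)$ and set
$$\tilde{\mathbf g}_j=\mathbf g_j+\sum_{i=0}^{j-1}\xi_{ij}\boldsymbol\phi_i .$$
The vectors $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_L$ are then independent standard Gaussian vectors in $\mathbb C^K$, independent of $\mathbf u$. So the tuples $(u_k,\tilde g_{1k},\dots,\tilde g_{Lk})$ are i.i.d. copies of $(U,Z_1,\dots,Z_L)$. Also $\|\tilde{\mathbf g}_j-\mathbf g_j\|=O_P(1)$.

### A.4 Completion of the proof

Regard $F_j$ and $S$ as functions of $(u,z)\in\mathbb C\times\mathbb C^L$. Let $\tilde{\mathbf F}_j$ and $\tilde{\mathbf S}$ be the vectors of their values at the $K$ tuples above. For $j\ge1$, the function $F_j$ is continuous in $z$ and satisfies $|F_j(u,z)|\le M(u)|z_j|$, where $E\,M(U)^2<\infty$. The vector $\mathbf f_j/\kappa_j$ consists of the values of $F_j$ at $(u_k,g_{1k},\dots,g_{Lk})$. We claim that
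$$\|\mathbf f_j/\kappa_j-\tilde{\mathbf F}_j\|^2=o_P(K).\tag{16}$$

For $\tau>0$, let $\Omega_\tau(u,z)=\sup_{|z'-z|\le\tau}|F_j(u,z')-F_j(u,z)|$. The coordinates at which the two arguments differ by at most $\tau$ contribute at most $K(E\,\Omega_\tau^2+o_P(1))$ to (16). By dominated convergence, $E\,\Omega_\tau^2\to0$ as $\tau\to0$.

For fixed $\tau$ there are only $O_P(1)$ other coordinates. Each contributes at most $\max_kM(u_k)^2(2|\tilde g_{jk}|+O_P(1))^2$. This is $o_P(K)$, since the maximum of $K$ i.i.d. integrable variables is $o_P(K)$. This proves (16).

By the law of large numbers, the Gram matrix of the vectors $\tilde{\mathbf F}_j/\sqrt K$, $0\le j\le L$, converges to the identity. Hence the orthogonalization in step 4 gives $\|\sqrt K\boldsymbol\phi_j-\tilde{\mathbf F}_j\|=o_P(\sqrt K)$. By (5) and (15),
$$\mathbf H\mathbf w=\sqrt\delta\sum_{j=1}^Lc_j(\mathbf g_j+\ell_j\boldsymbol\phi_{j-1}),\qquad\text{so}\qquad\|\mathbf H\mathbf w-\tilde{\mathbf S}\|=o_P(\sqrt K).$$

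Finally, draw $X_k$ from the conditional law of $X$ given $(U,Z_1,\dots,Z_L)=(u_k,\tilde g_{1k},\dots,\tilde g_{Lk})$, independently over $k$. Then $\|\tilde{\mathbf S}-\mathbf X\|^2/K\to E|S-X|^2$ in probability. Since $\|\mathbf w\|^2=N\delta\sum_jc_j^2$, both parts of (8) follow from (14). ∎

## Appendix B: Proof of Proposition 5.2

Let $\Pi$ be the law of $(U,\sqrt\rho X+Z)$, and let $d$ be the bounded-Lipschitz distance. This distance is convex, is at most $2$, and metrizes weak convergence. Mutual information is weakly lower semicontinuous. So there is $\tau>0$ such that every law within distance $3\tau$ of $\Pi$ has mutual information at least $\mathrm I(U;\sqrt\rho X+Z)-\epsilon/2$.

By Proposition 4.1 or 5.1, we can choose $\delta$ and $L$ so that, with probability tending to one,
$$\|\mathbf H\mathbf t/\sigma-\sqrt\rho\,\mathbf X\|^2\le\tau^2K .$$
The pairs $(u_k,\sqrt\rho X_k+n_k/\sigma)$ are i.i.d. with law $\Pi$. Hence the empirical law $\hat\Pi$ of the pairs $(u_k,r_k/\sigma)$ satisfies $\Pr\{d(\hat\Pi,\Pi)>2\tau\}\to0$.

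Let $\Pi_{\mathbf H}=E[\hat\Pi|\mathbf H]$. By convexity,
$$d(\Pi_{\mathbf H},\Pi)\le2\tau+2\Pr\{d(\hat\Pi,\Pi)>2\tau\,|\,\mathbf H\},$$
which is at most $3\tau$ with probability tending to one.

Now $\Pi_{\mathbf H}$ is the average of the $K$ users' input-output laws given $\mathbf H$, and all users have the same input law. Mutual information is convex in the channel. Therefore $K^{-1}\sum_k\mathrm I_{\mathbf H}(u_k;r_k)$ is at least the mutual information of $\Pi_{\mathbf H}$. Multiplying by $K/N\to\alpha$ completes the proof. ∎

## Appendix C: Proof of Lemma 6.2

### C.1 A representation of $\psi$

For $y\in\mathbb C$ and $i=0,1,2$, let $b_i=2\Re(\omega^{-i}y)$, so that $b_0+b_1+b_2=0$. Define
$$Q_\pm(y)=\sum_ie^{\pm b_i},\qquad\Delta(y)=\log\frac{Q_+(y)}{Q_-(y)}.$$

Consider a uniform point of $\{1,\omega,\omega^2\}$, observed at SNR $s$ as in Section 3. Given the observation $y$, its posterior probabilities are $p_i=e^{b_i}/Q_+$. Its posterior variance is
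$$3\sum_{i<l}p_ip_l=\frac{3Q_-}{Q_+^2}.$$
The observation has density $e^{-s}Q_+/3$ with respect to $\mathcal{CN}(0,s)$. Since $\Delta(-y)=-\Delta(y)$, the MMSE is
$$m_3(s)=e^{-s}E\,e^{-\Delta(\sqrt sZ)}=e^{-s}E\cosh\Delta(\sqrt sZ).$$

The variable $|U|^2$ is a unit exponential, so $m(\gamma)=\int_0^\infty v\,m_3(v\gamma)e^{-v}dv$. Replacing $v$ by $v/(1+\gamma)$ gives
$$\psi(q)=E\big[V\cosh\Delta(\sqrt{qV}Z)\big],\tag{17}$$
where $V$ is a unit exponential independent of $Z$. In particular $\psi(0)=1$.

### C.2 A pointwise bound

Let $\beta(y)=\min_i|b_i|$ and $\dot\Delta(y)=\frac{d}{d\lambda}\Delta(\lambda y)\big|_{\lambda=1}$. We show that
$$0\le\dot\Delta\,\sinh\Delta\le\tfrac43\,\beta\sinh\beta.\tag{18}$$

All terms are even in $y$. After a change of sign and a relabeling, we may assume $b_0\ge0\ge b_1\ge b_2$. Then there are $0\le\nu\le\mu$ such that
$$b_0=\mu+\frac\nu3,\qquad b_1=-\frac{2\nu}3=-\beta,\qquad b_2=-\mu+\frac\nu3 .$$
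Differentiation gives $\dot\Delta=\sum_{i,l}(b_i+b_l)e^{b_i-b_l}/(Q_+Q_-)$. Put $J=\sinh\nu/\nu$, with $J=1$ at $\nu=0$. Substituting the $b_i$,
$$\dot\Delta=\beta\;\frac{2\cosh2\mu-2\cosh\mu\cosh\nu+6\mu J\sinh\mu}{3+2\cosh2\mu+4\cosh\mu\cosh\nu}.\tag{19}$$

Since $\cosh2\mu\ge\cosh^2\mu\ge\cosh\mu\cosh\nu$, we have $\dot\Delta\ge0$. This holds along the whole ray from $0$ to $y$, so $\Delta\ge0$. Also
$$e^{b_1}Q_+=e^{-b_2}+e^{2b_1}+e^{-b_0}\le Q_-,$$
which gives $\Delta\le\beta$.

It remains to prove $\dot\Delta\le4\beta/3$. By (19), it suffices that
$$18\mu J\sinh\mu\le12+2\cosh2\mu+22\cosh\mu\cosh\nu.\tag{20}$$
Let $T=\nu\coth\nu\ge1$. The function $\log J$ is convex in $\nu$ and vanishes at zero, so $\log J\le\nu(\log J)'=T-1$. Young's inequality $a\mu\le e^\mu+a(\log a-1)$ and the bound $\log9-1<11/9$ now give
$$9J\mu\le e^\mu+9J\Big(\frac{11}9+T-1\Big)\le e^\mu+11JT=e^\mu+11\cosh\nu .$$
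Multiply by $2\cosh\mu$, and use $\sinh\mu\le\cosh\mu$ and $2e^\mu\cosh\mu\le2+2\cosh2\mu$. This yields (20), and hence (18).

### C.3 Averaging

For $y=\sqrt{qV}Z$ we have $\beta=2|y|\sin\theta$, where $\theta$ is the angle from $y$ to the nearest of the three lines $b_i=0$. This angle is uniform on $[0,\pi/6]$ and independent of $V$ and $|Z|$. Moreover,
$$E(2\sin\theta)^{2k}=\frac6\pi\int_0^1\frac{x^{2k}\,dx}{\sqrt{4-x^2}}\le\frac{2\sqrt3}{\pi(2k+1)} .$$

Differentiate (17), apply (18), and expand $\beta\sinh\beta$ in powers of $\beta$. With $E\,V^{k+1}=(k+1)!$ and $E|Z|^{2k}=k!$, this gives
$$0\le\psi'(q)\le\frac2{3q}\sum_{k\ge1}\frac{E[V\beta^{2k}]}{(2k-1)!}\le\frac{8\sqrt3}{3\pi}\sum_{k\ge1}d_k\,q^{k-1},\qquad d_k=\frac{k}{\binom{2k+1}{k}}.$$
The same bound justifies differentiation under the expectation.

We have $d_1=\frac13$, $d_2=\frac15$ and $d_3=\frac3{35}$. The ratio
$$\frac{d_{k+1}}{d_k}=\frac{(k+1)(k+2)}{2k(2k+3)}$$
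is less than one, decreases in $k$, and equals $10/27$ at $k=3$. Since $8\sqrt3/(3\pi)<1.471$,
$$(1-q)\,\psi'(q)\le1.471\,d_1<\frac12,\qquad \psi'(q)\le1.471\Big(\frac13+\frac15+\frac3{35}\cdot\frac{27}{17}\Big)<1 .\qquad∎$$
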